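\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry,hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\diam}{\mathrm{diam}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Regularity of Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-attention acts on probability measures, and the main estimate of Vuckovic, Baratin and Tachet des Combes bounds its Lipschitz constant in the 1-Wasserstein distance on a compact set. We derive this Lipschitz property in a few lines from one identity, under the same hypotheses and with no factor of the dimension. The published constant lacks an additive term and is false for nearly constant potentials, so our statement corrects it. Symmetrizing the identity gives a constant that is optimal in every dimension $d\geq2$. In those dimensions, we recover the published inequality for all values of its parameters at which it is valid.
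\end{abstract}

\tableofcontents

\section{Introduction}

A self-attention layer \citep{bahdanau,vaswani} replaces each token by a weighted average of values, with weights that depend on all the tokens. \citet{vbt20} model the layer as a map $\A$ on probability measures, composed of a reweighting $\Psi_G$, a lookup $L$ and an averaging $\Pi$. Their main result, the contraction theorem of their Section~5, bounds its Wasserstein Lipschitz constant by a product of three explicit numbers:
\begin{equation}\label{eq:published}
\tau(\A)\leq d\cdot\tau(\Psi_G)\cdot\tau(L).
\end{equation}

Their proof estimates each component by Kantorovich duality, perturbs the query and the measure separately, and assembles the pieces with a composition lemma. One term is lost along the way, and \eqref{eq:published} cannot be proved as printed. With uniform weights and the identity lookup, its right side is $0$, although $\A$ fixes every Dirac measure.

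\paragraph{Objective and Contributions.}
We give a direct proof of the theorem with a correct constant. The idea is to couple the two inputs once and measure all values from one of the two outputs. A single product rule then handles the changes in query, keys and values together. No duality, differentiation or auxiliary lemma is needed. We obtain three results.
\begin{enumerate}
\item Under the original hypotheses, Theorem~\ref{thm:main} gives
\[
\tau(L)\leq\tau(\A)\leq\tau(L)+\tau(\Psi_G)\,\tau(L).
\]
Thus the published product, without the factor $d$, bounds the excess of $\tau(\A)$ over its unavoidable part $\tau(L)$.
\item The symmetric form of the same argument gives the best constant for $d\geq2$ (Theorem~\ref{thm:sharp} and Proposition~\ref{prop:example}).
\item For $d\geq2$, we find the exact range of parameters in which \eqref{eq:published} holds (Corollary~\ref{cor:range}).
\end{enumerate}

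Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:reg} contains the estimates; the short proof is complete in Section~\ref{sub:main}. Section~\ref{sec:app} draws some consequences, and Section~\ref{sec:related} compares the argument with earlier ones.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Attention Kernel}

We use the setting of \citet{vbt20}. Distances, diameters and Lipschitz constants refer to the 1-norm $\|\cdot\|$ on $\R^d$.

\begin{assumption}\label{assump}
The set $E\subset\R^d$ is compact and convex, with $D:=\diam(E)>0$. The lookup $\ell:E\to E$ has Lipschitz constant $K:=\|\ell\|_{Lip}<\infty$. The interaction potential $G:E\times E\to\R$ satisfies $G\geq\epsilon>0$ and
\[
\alpha:=\sup_{z\in E}\|G(\bullet,z)\|_{Lip}<\infty,\qquad
\beta:=\sup_{x\in E}\|G(x,\bullet)\|_{Lip}<\infty.
\]
\end{assumption}

Convexity serves only to keep the outputs in $E$. Write $\calP(E)$ for the Borel probability measures on $E$.

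\begin{definition}[Attention Kernel]
For $\mu\in\calP(E)$ and $x\in E$, let
\[
\Gamma_\mu(x):=\frac{\int G(x,z)\,\ell(z)\,\mu(dz)}{\int G(x,z)\,\mu(dz)},
\qquad \A_\mu(x,\bullet):=\delta_{\Gamma_\mu(x)}.
\]
\end{definition}

This is the kernel $\Pi[\Psi_{G(x,\bullet)}(\mu)L]$ of \citet{vbt20} written out. The function $\Gamma_\mu$ is continuous. Self-attention is the map $\A:\mu\mapsto\mu\A_\mu$, where $\mu\A_\mu$ is the law of $\Gamma_\mu(X)$ for $X\sim\mu$.

\subsection{Contraction Coefficients}

A \textbf{coupling} of $\mu$ and $\nu$ is a random pair $(X,Y)$ with $X\sim\mu$ and $Y\sim\nu$. The \textbf{1-Wasserstein distance} and the \textbf{contraction coefficient} are
\[
\W_1(\mu,\nu):=\inf_{\text{couplings}}\E\|X-Y\|,\qquad
\tau(\A):=\sup_{\mu\neq\nu}\frac{\W_1(\mu\A_\mu,\nu\A_\nu)}{\W_1(\mu,\nu)}.
\]
All our bounds depend on $E$ and $G$ through the two numbers
\[
a:=\alpha D/\epsilon,\qquad b:=\beta D/\epsilon.
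\]
The constants in \eqref{eq:published} are $\tau(\Psi_G):=2(a+b)$ and $\tau(L):=K$.

\section{Regularity of Attention}\label{sec:reg}

\subsection{The Contraction Estimate}\label{sub:main}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{assump},
\[
K\leq\tau(\A)\leq(1+a+2b)K.
\]
In particular, $\tau(\A)\leq(1+\tau(\Psi_G))\,\tau(L)$.
\end{theorem}

\begin{proof}
Let $(X,Y)$ be a coupling of $\mu$ and $\nu$, with cost $w:=\E\|X-Y\|$. Fix $x,y\in E$ and put $g:=G(x,X)$, $h:=G(y,Y)$ and $u:=\Gamma_\mu(x)$. By definition $\E[g(\ell(X)-u)]=0$, so
\begin{equation}\label{eq:identity}
\E[h]\,(\Gamma_\nu(y)-u)
=\E\big[h\,(\ell(Y)-\ell(X))\big]+\E\big[(h-g)(\ell(X)-u)\big].
\end{equation}
We have
\[
h\leq\E[h]+\beta D,\qquad
|h-g|\leq\alpha\|x-y\|+\beta\|X-Y\|,\qquad
\|\ell(X)-u\|\leq KD.
\]
The first two bounds hold because $G$ is Lipschitz, and the third because $u$ is an average of values of $\ell$. Take norms in \eqref{eq:identity} and divide by $\E[h]\geq\epsilon$:
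\[
\|\Gamma_\nu(y)-\Gamma_\mu(x)\|\leq(1+b)Kw+K\big(a\|x-y\|+bw\big).
\]
This holds for all $x,y$, and $(\Gamma_\mu(X),\Gamma_\nu(Y))$ is a coupling of the outputs. Hence
\[
\W_1(\mu\A_\mu,\nu\A_\nu)\leq\E\|\Gamma_\nu(Y)-\Gamma_\mu(X)\|\leq(1+a+2b)Kw,
\]
and the infimum over couplings gives the upper bound. The lower bound holds because $\A$ sends $\delta_x$ to $\delta_{\ell(x)}$.
\end{proof}

\begin{remark}[The Missing Term]
If $K>0$, the lower bound contradicts \eqref{eq:published} whenever $2d(a+b)<1$. This includes dot-product attention $G(x,z)=e^{\langle x,z\rangle}$ on a small ball around the origin.

The error is in the proof of the second estimate on $\Psi_G$ in \citet[Appendix~C]{vbt20}. With $G_x:=G(x,\bullet)$ and $f$ a 1-Lipschitz function bounded by $D$, that proof uses
\[
\Big|\int G_xf\,d(\mu-\nu)\Big|\leq\|f\|_\infty\Big|\int G_x\,d(\mu-\nu)\Big|,
\]
which fails for $G\equiv1$. Using $\|G_xf\|_{Lip}\leq\|G\|_\infty+\beta D$ instead repairs their argument and yields the constant $d\,(\|G\|_\infty/\epsilon+2a+2b)K$. The constant of Theorem~\ref{thm:main} is never larger.
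\end{remark}

\subsection{The Optimal Constant}

Treating the two inputs symmetrically in \eqref{eq:identity} halves the coefficient of $a$.

\begin{theorem}\label{thm:sharp}
Under Assumption~\ref{assump}, for all $x,y\in E$ and $\mu,\nu\in\calP(E)$,
\begin{equation}\label{eq:pointwise}
\|\Gamma_\nu(y)-\Gamma_\mu(x)\|\leq\frac a2K\|x-y\|+(1+2b)K\,\W_1(\mu,\nu).
\end{equation}
Consequently, $\tau(\A)\leq(1+a/2+2b)K$.
\end{theorem}

\begin{proof}
Keep $X,Y,w,g,h$ as above and put $Z:=\E[g+h]\geq2\epsilon$. Let $\Delta$ be the left side of \eqref{eq:pointwise}, let $\sigma\in\{\pm1\}^d$ be a vector of signs of $\Gamma_\nu(y)-\Gamma_\mu(x)$, and set
\[
U:=\langle\sigma,\ell(X)-\Gamma_\mu(x)\rangle,\qquad
V:=\langle\sigma,\ell(Y)-\Gamma_\nu(y)\rangle.
\]
Then $\Delta=\langle\sigma,\ell(Y)-\ell(X)\rangle+U-V$. Multiply by $g+h$ and take expectations. Since $\E[gU]=\E[hV]=0$, we get
\[
Z\Delta=\E\big[(g+h)\langle\sigma,\ell(Y)-\ell(X)\rangle\big]+\E\big[(h-g)(U+V)\big].
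\]
As before, $g+h\leq Z+2\beta D$ and $|U+V|\leq2KD$.

Under the probability with density $g/\E[g]$, the variable $U$ has mean zero and lies in an interval of length $KD$. Its variance is at most its mean squared distance to the midpoint, hence at most $(KD/2)^2$. By Cauchy--Schwarz, $\epsilon\,\E|U|\leq\E[g|U|]\leq\E[g]\,KD/2$. The same holds for $V$ and $h$, so $\E|U+V|\leq ZKD/(2\epsilon)$. With the bound on $|h-g|$, this gives
\[
Z\Delta\leq(Z+2\beta D)Kw+\alpha\|x-y\|\frac{ZKD}{2\epsilon}+2\beta KDw.
\]
Dividing by $Z$ and taking the infimum over couplings proves \eqref{eq:pointwise}. Integrating \eqref{eq:pointwise} against a coupling, as before, bounds $\tau(\A)$.
\end{proof}

\begin{proposition}\label{prop:example}
Fix $d\geq2$, $a\geq0$ and $b>0$, and let $\ell$ be the identity. The supremum of $\tau(\A)$ over all $E,G$ satisfying Assumption~\ref{assump} with these values of $a$ and $b$ is $1+a/2+2b$.
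\end{proposition}

The proof is a three-point example, given in Appendix~\ref{app:example}. The excluded case $b=0$ is trivial: then $\Gamma_\mu(x)=\int\ell\,d\mu$ and $\tau(\A)=K$.

\begin{corollary}\label{cor:range}
Inequality \eqref{eq:published} holds whenever $2d(a+b)\geq1+a/2+2b$. For every other triple $(d,a,b)$ with $d\geq2$ and $b>0$, it has a counterexample.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:sharp} and Proposition~\ref{prop:example}, respectively.
\end{proof}

For $d=1$ the sufficient condition reads $a\geq2/3$, and we do not claim that it is necessary.

\section{Applications}\label{sec:app}

\subsection{Continuity in the Query and the Input Data}

Let $\mu$ be the empirical measure of keys $k_i\in E$ with values $\ell(k_i)$, so that $\Gamma_\mu(q)$ is ordinary attention at the query $q$. Taking $\nu=\mu$ in \eqref{eq:pointwise} and using $\|\cdot\|_2\leq\|\cdot\|\leq\sqrt d\,\|\cdot\|_2$ gives
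\[
\|\Gamma_\mu(q_1)-\Gamma_\mu(q_2)\|_2\leq\tfrac12\sqrt d\,aK\,\|q_1-q_2\|_2,\qquad q_1,q_2\in E.
\]
This is the query estimate of \citet{vbt20}, with their constant $2d^{3/2}aK$ divided by $4d$.

Taking $x=y$ instead shows that a change of keys moves the output by at most $(1+2b)K$ times the $\W_1$ distance between the empirical measures. The two sets of keys may have different sizes.

\subsection{Infinitely Deep Networks}

Suppose that $(1+a/2+2b)K<1$. Then $K<1$, so $\ell$ has a unique fixed point $x_*$, and $\A$ fixes $\delta_{x_*}$. By Theorem~\ref{thm:sharp}, the iterates of $\A$ converge geometrically to $\delta_{x_*}$ from every input. Such a weight-sharing network therefore collapses all tokens to one point, which does not depend on $G$.

\section{Related Work}\label{sec:related}

Two lines of work are relevant: Lipschitz estimates for attention, and the stability of reweighted means.

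The model and the question are due to \citet{vbt20}, and \eqref{eq:published} reappears in \citet[Theorem~14]{vbt21}. \citet{kim} study inputs of fixed length through Jacobians. For dot-product attention, \citet{glpr} bound the derivative in the query and, separately, the dependence on the measure. \citet{castin} state the resulting $\W_2$ bound, and prove lower bounds by placing one token far from a large cluster; our example borrows this device. Those results concern one family of potentials, whereas our optimality statement concerns the whole class in Assumption~\ref{assump}. The recent proofs of \citet{kawata} and \citet{mudarisov} also have two parts, with duality for the measure and a second computation for the query. Passing from a pointwise estimate to a Wasserstein estimate by transporting a coupling is standard, as in \citet{dobrushin}.

At a fixed query, attention is a posterior mean or a mean-shift step. Wasserstein stability in these settings is proved by \citet{sprungk} and \citet[Theorem~38]{jin}. In consensus-based optimization, weighted means are compared along a coupling \citep[Lemma~2.2]{fornasier} and by centering \citep[Lemma~3.11]{choi}. Closest to our argument, \citet[Theorem~2]{tang} center the numerator to bound the change in dot-product attention at a fixed query. Neither coupling nor centering is therefore new. The simplification here is to let the query move inside the centered identity, which removes the separate query estimate and the step that joins the two estimates. We have not found the correction of \eqref{eq:published} or the optimal constant in earlier work.

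\section{Conclusion}

On a compact set, the Wasserstein regularity of self-attention follows from identity \eqref{eq:identity} and three immediate bounds. The argument restores the term missing from the published constant and removes the factor $d$. Its symmetric form gives the exact worst-case coefficient $1+a/2+2b$ for $d\geq2$ and $b>0$. We have not treated the maximum entropy results of \citet{vbt20} or their estimate for Gaussian potentials on unbounded domains.

\appendix

\section{Proofs From Section~\ref{sec:reg}}\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
The upper bound is Theorem~\ref{thm:sharp}. For the lower bound, note that
\[
(z_1,z_2)\mapsto\tfrac12(z_1+z_2,\;z_1-z_2,\;0,\dots,0)
\]
embeds the plane with the maximum norm linearly and isometrically in $\R^d$ with the 1-norm. We may therefore take $E=[0,1]^2$ and let $\|\cdot\|$ denote the maximum norm, so that $D=1$.

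\emph{The potential.} Fix $0<t\leq1/2$ with $at\leq b$. Put $p=(0,0)$, $q=(0,1)$, $r=(1,0)$, $r'=(1-t,0)$ and
\[
G(x,z):=1+\max\big\{bz_1,\;\;at-a\|x-r\|-b\|z-p\|,\;\;at-a\|x-r'\|-b\|z-q\|\big\}.
\]
Then $G\geq1$, and $G$ is $a$-Lipschitz in $x$ and $b$-Lipschitz in $z$. Substitution gives
\begin{gather*}
G(p,z)=G(q,z)=1+bz_1,\\
G(r,p)=G(r',q)=1+at,\qquad G(r,q)=G(r',p)=1.
\end{gather*}
These values show that the constants are exactly $\epsilon=1$, $\alpha=a$ and $\beta=b$.

\emph{The measures.} For $n\geq1$, let
\[
\mu:=\frac{n\delta_p+n\delta_q+\delta_r}{2n+1},\qquad
\nu:=\frac{n\delta_p+n\delta_q+\delta_{r'}}{2n+1},
\]
so that $\W_1(\mu,\nu)\leq t/(2n+1)$. The maps $\Gamma_\mu$ and $\Gamma_\nu$ send both $p$ and $q$ to
\[
P:=\frac{nq+(1+b)r}{2n+1+b}\quad\text{and}\quad
P':=\frac{nq+(1+b-bt)r'}{2n+1+b-bt},
\]
respectively. Put $R:=\Gamma_\mu(r)$ and $R':=\Gamma_\nu(r')$. As $n\to\infty$,
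\begin{equation}\label{eq:limits}
2n(P_1-P_1')\to t(1+2b-bt),\qquad
R\to\frac{q}{2+at},\qquad
R'\to\frac{(1+at)q}{2+at}.
\end{equation}

\emph{The distance between the outputs.} The outputs are $(2n\delta_P+\delta_R)/(2n+1)$ and $(2n\delta_{P'}+\delta_{R'})/(2n+1)$. Any coupling of them sends some mass $\theta/(2n+1)$, with $0\leq\theta\leq1$, from $R$ to $P'$, and the same mass from $P$ to $R'$. Its cost, multiplied by $2n+1$, is
\[
(2n-\theta)\|P-P'\|+(1-\theta)\|R-R'\|+\theta\big(\|R-P'\|+\|P-R'\|\big).
\]
Since $\|R-P'\|+\|P-R'\|\geq\|R-R'\|-\|P-P'\|$, this is at least $(2n-2)\|P-P'\|+\|R-R'\|$. Therefore
\[
t\,\tau(\A)\geq(2n-2)\|P-P'\|+\|R-R'\|.
\]
Letting $n\to\infty$ and using \eqref{eq:limits}, we obtain
\[
\tau(\A)\geq1+2b-bt+\frac{a}{2+at}.
\]
The right side tends to $1+a/2+2b$ as $t\to0$.
\end{proof}

\end{document}
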